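# JOINT NORMALITY OF THE ESTIMATED REGRESSION FUNCTION AT A GROWING NUMBER OF POINTS

Claude

*Autonomous unpublished manuscript*

Schuster proved that the Nadaraya–Watson estimate with bandwidth $a_n$ is asymptotically jointly normal at finitely many fixed points. We let the points and their number $k$ vary with $n$ and bound the total variation distance to a normal law, assuming first-order smoothness and a local lower bound on the joint density. If $E|Y|^3<\infty$ and $na_n^3\to\infty$, any number of points in a compact set is allowed, provided they are a sufficient multiple of $a_n$ apart. For kernels proportional to $(1-u^2)_+^p$, $p=1,2,\dots$, the points may be much closer. For these kernels, equally spaced points and bounded $na_n^5$, normality holds for all such distributions if and only if $k=O(n^{1/3})$. With fourth moments and $na_n^4\to\infty$, the exact condition is $k=o(n^{1/2})$.

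**1. Introduction and summary.** Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with density $f$. Nadaraya (1964) and G. S. Watson (1964) estimate $m(x)=E[Y\mid X=x]$ by
$$m_n(x)=\sum_{i=1}^nY_iK((x-X_i)/a_n)\Big/\sum_{i=1}^nK((x-X_i)/a_n),$$
where $0/0=0$. Schuster (1972) showed that the errors $(na_n)^{1/2}(m_n(x_j)-m(x_j))$ at fixed distinct points $x_1,\dots,x_k$ converge to independent normal variables. Besides smoothness, he assumed $E|Y|^3<\infty$, $na_n^3\to\infty$ and $na_n^5\to0$.

One line of later work keeps the points fixed. Schafgans and Zinde-Walsh (2026) prove pointwise normality without a design density. The closest result to ours is that of Bae and Polonik (2026). For bounded $Y$ and a Gaussian kernel on a manifold, they bound the error of the joint normal approximation over convex sets. In dimension one their stochastic term is $(na_n)^{-1/2}\log(na_n)$, with a constant depending on $k$.

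A second line approximates the maximal deviation, or the whole curve in the supremum norm. See Chernozhukov, Chetverikov and Kato (2014), Cattaneo and Yu (2025), and Cattaneo, Masini and Underwood (2026). Such approximations do not control the probabilities of general events. They leave open at how many points the joint distribution itself is nearly normal.

We study that question in total variation. Theorem 1 treats all of Schuster's kernels at any number of separated points, and its corollary contains his theorem. Theorem 2 treats the Epanechnikov kernel and its powers at points which may be far closer together than the bandwidth. Theorem 3 gives, for these kernels, necessary and sufficient conditions on the size of a regular grid. We know of no earlier result of this kind for $m_n$.

For sums of independent $k$-vectors the barrier $k^2=o(n)$ goes back to Portnoy (1986), and the general bound of Fang and Koike (2024) for convex sets requires $k^{5/2}=o(n)$, apart from logarithms. Two further difficulties arise here. The estimate is a ratio, and on a fine grid its covariance matrix is badly conditioned, in part because the Fourier transform of the kernel has zeros. The error of linearization must be small even in the nearly degenerate directions. Section 4 shows that it is.

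**2. Statement of the theorems.** Let $g(x),w(x),v(x)$ be the integrals of $f(x,y)$, $yf(x,y)$, $y^2f(x,y)$ over $y$, and let $\sigma^2=v/g-m^2$. Write $a=a_n$ and $N=na$, and fix a compact set $I$. We use the following conditions.

(i) $K$ is a density, $K(u)$ and $|uK(u)|$ are bounded, and $\int u^2K(u)\,du<\infty$.

(ii) $EY^2<\infty$, the derivatives $g',w',v'$ exist and are bounded, and $g>0$ on $I$.

(iii) $a\to0$ and $N\to\infty$.

(iv) For each $x\in I$ there is a $y$ such that $f$ is bounded away from zero near $(x,y)$.

The first three follow from Schuster's hypotheses. Given (ii), the last holds whenever $f$ is continuous.

Let $x_1<\dots<x_k$ be points of $I$, which may depend on $n$. Put $K_j(u)=K((x_j-u)/a)$ and
$$g_n(x)=a^{-1}EK((x-X)/a),\qquad \mu(x)=E[YK((x-X)/a)]/(ag_n(x)).$$
Define the vector $T$ and the matrix $\Sigma$ by
$$T_j=N^{1/2}(m_n(x_j)-\mu(x_j)),\qquad 
\Sigma_{ij}=\frac{E[(Y-\mu(x_i))(Y-\mu(x_j))K_i(X)K_j(X)]}{a\,g_n(x_i)g_n(x_j)}.$$
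Let $d$ be the total variation distance between laws, let $\Delta_n=d(T,\mathcal N(0,\Sigma))$, and let $\psi(t)=\min(t,t^2)$. All bounds are asserted for $n\ge n_0$. Neither $n_0$ nor the positive constants $c,C$ depend on $k$ or on the points.

THEOREM 1. *Assume* (i)–(iii). *There is an $L$, depending only on $K$, with the following property. Suppose the points are at least $La$ apart, and let*
$$\lambda=nE\,\psi\Big(N^{-1}(1+Y^2)\sum_jK_j^2(X)\Big).$$
*Then $T$ can be coupled with $Z\sim\mathcal N(0,\Sigma)$ so that $E\min(1,|T-Z|)\le C\lambda^{1/2}$, the norm being Euclidean. If* (iv) *also holds, then $\Delta_n\le C\lambda^{1/2}$.*

*For $2\le q\le4$ we have $\lambda\le CnN^{-q/2}$ if $E|Y|^q<\infty$, and $\lambda\le CkN^{1-q/2}$ if $\int|y|^qf(x,y)\,dy$ is bounded. If $K$ vanishes outside $[-1,1]$, we may take $L=2$.*

COROLLARY. *Suppose in addition that $\int uK(u)\,du=0$ and that $g'',w''$ exist and are bounded. Let $D$ be diagonal with $D_{jj}=\sigma^2(x_j)\int K^2/g(x_j)$, and let $s$ be the least distance between the points. The two approximations of Theorem 1 remain true with $m,D$ in place of $\mu,\Sigma$, if $\lambda$ is replaced by*
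$$\lambda+k\{na^5+a^2+(a/s)^4\}.$$
*The term $(a/s)^4$ may be omitted if $K$ vanishes outside $[-1,1]$.*

If $E|Y|^3<\infty$, then $\lambda\le C(na^3)^{-1/2}$ whatever the number of points. Taking $I$ to be a fixed finite set gives Schuster's theorem. Under (iv) and bounded $\int y^4f(x,y)\,dy$, Theorem 1 gives $\Delta_n\le C(k/N)^{1/2}$, with no logarithm.

In the next two theorems $I$ is a nondegenerate interval and
$$K(u)=c_p(1-u^2)_+^p\quad\text{for an integer }p\ge1.\tag{1}$$
This includes the Epanechnikov, biweight and triweight kernels.

THEOREM 2. *Assume* (1) *and* (ii)–(iv). *Let the points be arbitrary, and let $h$ be the smaller of $a$ and their least distance. Then*
$$\Delta_n\le C\Big\{nE\,\psi\Big(\frac{1+Y^2}{nh}\Big)+\frac1{na^2h}\Big\}^{1/2}.$$

Let $\Delta_n^*$ be the infimum of the total variation distances from $(m_n(x_1),\dots,m_n(x_k))$ to all normal laws on $R^k$. Let $\mathcal F_q$ be the class of densities satisfying (ii), (iv) and $E|Y|^q<\infty$.

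THEOREM 3. *Assume* (1). *Let $3\le q\le4$, $na^q\to\infty$ and $na^5=O(1)$, and let $x_j=\min I+j|I|/k$ with $k=k_n$. The following are equivalent:*

(a) *$\Delta_n\to0$ for every $f\in\mathcal F_q$;*

(b) *$\Delta_n^*\to0$ for every $f\in\mathcal F_q$;*

(c) *$k=O(n^{1-2/q})$ if $q<4$, and $k=o(n^{1/2})$ if $q=4$.*

*When $q=4$, the condition $k=o(n^{1/2})$ is necessary for $\Delta_n^*\to0$ for each single $f\in\mathcal F_4$ such that $Y$ is bounded and $\kappa(x)=E[(Y-m(x))^3\mid X=x]$ is continuous and not identically zero on $I$.*

The case $q=3$ covers Schuster's moment condition and his whole range of bandwidths. Every case includes $a\asymp n^{-1/5}$. The thresholds do not depend on the bandwidth, and they allow an unbounded number of points within one bandwidth. We do not determine the threshold for four moments when $na^4$ stays bounded.

**3. Proof of Theorem 1.** We begin with three lemmas, which also serve for Theorem 2. The first is a truncated form of a known fourth-moment bound; see Ruan (2026, Theorem 2.1) and the work cited there. We include a short proof. As in that work, it combines the martingale embedding of Eldan, Mikulincer and Zhai (2020) with the resampling argument of Bonis (2020).

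LEMMA 1. *Let $S=\sum\xi_i$ be a sum of independent centered vectors, and let $S$ have identity covariance. Then $S$ can be coupled with a standard normal $Z$ so that $E|S-Z|^2\le C\sum E\psi(|\xi_i|^2)$, with $C$ absolute.*

PROOF. Let $B$ be an independent Brownian motion and $O_t=tS+B_t$. In the filtration of $O$, the process $S_t=E[S\mid O_t]$ is a martingale tending to $S$ in $L^2$, and $\tilde B_t=O_t-\int_0^tS_u\,du$ is a Brownian motion. Put
$$M_t=(1+t)S_t-O_t=E[S-B_t\mid O_t],$$
so that $dM_t=(1+t)\,dS_t-d\tilde B_t$. The vector $Z=\int_0^\infty(1+t)^{-1}d\tilde B_t$ is standard normal, and $S-Z=\int_0^\infty(1+t)^{-1}dM_t$. Hence
$$E|S-Z|^2=2\int_0^\infty(1+t)^{-3}E|M_t|^2\,dt.\tag{2}$$

Fix $t$. With independent copies $\xi_i'$, put
$$z_i=\xi_i'-\xi_i,\quad s_i=t|z_i|^2,\quad\chi_i=1\{s_i\le1\},\quad e_i=\exp(\langle z_i,B_t\rangle-s_i/2).$$
Exchanging $\xi_i$ with $\xi_i'$ and then shifting $B_t$ gives, for bounded $\varphi$,
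$$E[\chi_iz_i\varphi(O_t)]=-E[\chi_iz_i\varphi(O_t+tz_i)]=-E[\chi_iz_ie_i\varphi(O_t)].$$
Therefore $M_t=E[Q\mid O_t]$, where $Q=\sum z_i\{\chi_i(1+e_i)/2-1\}-B_t$.

Given $B_t$ the summands of $Q$ are independent. Since $E[(e_i-1)^2\mid z_i]=e^{s_i}-1$,
$$E|Q-E[Q\mid B_t]|^2\le\sum E|z_i|^2\min(1,s_i).$$
The $z_i$ are symmetric and $\sum Ez_iz_i^t$ is twice the identity. Thus $E[Q\mid B_t]=\frac12\sum E[z_ih_i\mid B_t]$, where
$$h_i=\chi_ie^{-s_i/2}\sinh\langle z_i,B_t\rangle-\langle z_i,B_t\rangle.$$
The Cauchy–Schwarz inequality, applied in each direction, gives $E|E[Q\mid B_t]|^2\le\frac12\sum Eh_i^2$. Now $E[h_i^2\mid z_i]$ equals $\sinh s_i-s_i$ if $s_i\le1$, and $s_i$ otherwise. Consequently
$$E|M_t|^2\le\sum E\{|z_i|^2\min(1,s_i)+\min(s_i,s_i^3)\}.$$
Integration in (2) gives the bound $C\sum E\psi(|z_i|^2)\le C\sum E\psi(|\xi_i|^2)$. ∎

Let $\pi$ be a symmetric density which is the square of a smooth function of compact support. Let $\theta$ have independent coordinates with density $\pi$.

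LEMMA 2. *If the eigenvalues of $AA^t$ are at least $c$, and $F$ is an affine map, then*
$$d(A\theta+F(\theta),A\theta)\le C(E|F(\theta)|^2)^{1/2},$$
*where $C$ depends only on $c$ and $\pi$.*

PROOF. Write $A^t(AA^t)^{-1}F(\theta)=M\theta+z$. With the Hilbert–Schmidt norm, $\|M\|^2+|z|^2\le CE|F(\theta)|^2$. We may assume $\|M\|\le\frac12$, and it suffices to bound $d(\theta+M\theta+z,\theta)$.

Put $\theta(t)=\theta+t(M\theta+z)$, $M_t=(1+tM)^{-1}M$, $z_t=(1+tM)^{-1}z$ and $s_i=-\pi'(\theta_i)/\pi(\theta_i)$. For smooth $\varphi$ with $|\varphi|\le1$, integration by parts gives
$$\frac d{dt}E\varphi(\theta(t))=E\big[\varphi(\theta(t))\{\langle s,M_t\theta+z_t\rangle-\operatorname{tr}M_t\}\big].$$
The expression in braces is
$$\sum_i z_{t,i}s_i+\sum_iM_{t,ii}(s_i\theta_i-1)+\sum_{i\ne j}M_{t,ij}s_i\theta_j.$$
Since $Es_i=E\theta_i=0$, $Es_i\theta_i=1$ and $Es_i^2<\infty$, its $L^2$ norm is at most $C(|z|+\|M\|)$. Integrate over $0\le t\le1$. ∎

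Under (ii) the functions $g,w,v$ are bounded, being Lipschitz and integrable. Also $\sigma^2>0$ wherever $g>0$. So there is a closed neighbourhood $J$ of $I$ on which $g$ and $\sigma^2$ lie between positive constants and $m$ is bounded and Lipschitz. On $I$ we have $g_n\to g$ and $\mu\to m$ uniformly.

Let $\mathbf K=(K_1,\dots,K_k)^t$, and define
$$\xi_i=N^{-1/2}\big((Y_i-\mu(x_j))K_j(X_i)\big)_{j\le k},\qquad U=\sum_i\xi_i,\qquad G=\operatorname{Cov}U,$$
$$V_j=g_n(x_j)T_j,\qquad \eta(x)=\frac{\sum_iK((x-X_i)/a)}{Ng_n(x)}-1,$$
$$\Gamma=a^{-1}\int\mathbf K\mathbf K^t,\qquad\Gamma_J=a^{-1}\int_J\mathbf K\mathbf K^t,\qquad|z|_*=|\Gamma^{-1/2}z|.$$
The matrix $\Gamma$ is invertible because distinct translates of $K$ are linearly independent. We have $E\xi_i=0$ and $\Delta_n=d(V,\mathcal N(0,G))$. Whenever $\eta(x_j)>-1$, we also have $V_j=U_j/(1+\eta(x_j))$.

LEMMA 3. *Assume* (i)–(iii), *and suppose that for some random variable $\zeta$*
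$$\Gamma_J\ge\Gamma/2,\quad G\le C\Gamma,\quad N^{-1}|\mathbf K(X_1)|_*^2\le C\min(1,\zeta),\quad|\xi_1|_*^2\le C\zeta.\tag{3}$$
*Let $\Omega$ be an event, determined by $\mathbf X=(X_1,\dots,X_n)$, on which all $\eta(x_j)>-1$. Put*
$$\lambda=nE\psi(\zeta),\qquad R=P(\Omega^c)+E\big[1_\Omega\,(E[|V-U|_*^2\mid\mathbf X])^{1/2}\big].$$
*Then $V$ can be coupled with $Z\sim\mathcal N(0,G)$ so that $E\min(1,|V-Z|_*)\le C(\lambda^{1/2}+R)$. Under* (iv), *also $\Delta_n\le C(\lambda^{1/2}+R)$.*

PROOF. We have $G\ge E\operatorname{Cov}(U\mid\mathbf X)\ge c\Gamma_J$, so $G$ and $\Gamma$ are comparable. Lemma 1, applied to $G^{-1/2}U$, gives $E|U-Z|_*^2\le C\lambda$. This proves the first assertion.

For the second we may assume $\lambda\le1$. We split off a smooth component of the distribution, a standard device used for instance by Bally and Caramellino (2016). By (iv) and compactness, we can choose $J$ at the outset so that
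$$f(x,y)\ge c_0\pi(y-y(x))\qquad(x\in J)$$
for some $c_0>0$, some $\pi$ as above and a measurable function $y(x)$. Hence the sample can be generated with $Y_i=y(X_i)+\theta_i$ if $B_i=1$, and $Y_i=Y_i'$ if $B_i=0$. Here $P(B_i=1,X_i\in dx)=c_01_J(x)\,dx$, and $\theta$ is independent of the $\sigma$-field $\mathcal G$ generated by the independent triples $(X_i,B_i,Y_i')$.

Given $\mathcal G$, the vector $\Gamma^{-1/2}U$ is a constant plus $A\theta$, where $A$ has columns $N^{-1/2}B_i\Gamma^{-1/2}\mathbf K(X_i)$. Divide the sample into two parts of size at least $n/3$, and write $U=U'+U''$ and $A=(A',A'')$ accordingly. By (3), the mean of $A''A''^t$ has eigenvalues at least $c_0/6$. Its variance in Hilbert–Schmidt norm is at most $CnE\min(1,\zeta)^2\le C\lambda$. So, outside an event of probability $C\lambda$, the eigenvalues of $A''A''^t$ and of $AA^t$ are at least $c_0/12$.

Couple the two parts independently with normal vectors $Z',Z''$ by Lemma 1. Condition on $(U',Z')$ and the triples of the second part. Lemma 2 with constant $F$ gives
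$$d(U'+U'',Z'+U'')\le C\lambda+CE|U'-Z'|_*\le C\lambda^{1/2}.$$
Since $\operatorname{Cov}Z'\ge c\Gamma$, we also have
$$d(Z'+U'',Z'+Z'')\le CE|U''-Z''|_*\le C\lambda^{1/2}.$$
Finally, on $\Omega$ and given $\mathcal G$, the difference $V-U$ is affine in $\theta$. Lemma 2 and Jensen's inequality give $d(V,U)\le C(\lambda+R)$. ∎

We now prove Theorem 1. By (i),
$$\int K(u)K(u+t)\,du\le2\sup K\int_{|u|\ge|t|/2}K\le Ct^{-2}.\tag{4}$$
The off-diagonal entries in a row of $\Gamma$ therefore sum to at most $C/L^2$. Choose $L\ge2$ so that their sum is at most $\frac12\int K^2$. If $K$ vanishes outside $[-1,1]$, these entries vanish already for $L=2$. The norm $|\cdot|_*$ is then equivalent to the Euclidean norm.

Since $k\le C/a$, the trace of $\Gamma-\Gamma_J$ is at most $k\int_{|u|>c/a}K^2=O(a^2)$. For $z\in R^k$,
$$z^tGz\le\frac2a\int v\Big(\sum z_jK_j\Big)^2+\frac2a\int g\Big(\sum z_j\mu(x_j)K_j\Big)^2\le C|z|^2.$$
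Also $\sum_jK_j^2\le C$, because $K(u)\le C/(1+|u|)$. Thus (3) holds with $\zeta=N^{-1}(1+Y_1^2)\sum_jK_j^2(X_1)$.

Take $\Omega=\{\max_j|\eta(x_j)|\le\frac12\}$. The variable $\eta(x_j)$ is a sum of independent centered terms bounded by $C/N$, and its variance is at most $C/N$. Expanding the product of the sums gives
$$E[\eta^2(x_j)U_j^2]\le3E\eta^2(x_j)\,EU_j^2+CN^{-2}EU_j^2\le C/N.$$
Hence $R\le Ck/N+C(k/N)^{1/2}$. On the other hand,
$$\lambda\ge cnN^{-2}\sum_jEK_j^4(X)\ge ck/N.$$
As we may assume $\lambda\le1$, Lemma 3 gives both approximations. The estimates of $\lambda$ follow from $\psi(t)\le t^{q/2}$ and $\sum K_j^2\le C$. ∎

For the corollary, Taylor's formula gives $\mu-m=O(a^2)$ and $\Sigma_{jj}=D_{jj}+O(a)$, uniformly on $I$. By (4), $|\Sigma_{ij}|\le C(a/s)^2|i-j|^{-2}$ for $i\ne j$, and these entries vanish in the compactly supported case. The squared change of mean plus $\|\Sigma-D\|^2$ is therefore at most $Ck\{na^5+a^2+(a/s)^4\}$.

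The eigenvalues of $\Sigma$ and $D$ lie between positive constants. So the same quantity bounds the squared total variation distance between the two normal laws, by Pinsker's inequality. It also bounds their squared $L^2$ coupling distance, because $\|\Sigma^{1/2}-D^{1/2}\|\le C\|\Sigma-D\|$. ∎

**4. Proof of Theorem 2.** We may assume $na^2h\ge1$. In this section we measure the $x$ axis in units of $a$, keeping the same letters for the rescaled functions. Thus $I=[0,M]$ with $M\asymp1/a$, and the points are at least $\delta=h/a\le1$ apart. The density of $X$ is $ag$, we have $g_n=K*g$, and $m$ has Lipschitz constant $O(a)$ on $J$.

For a function $\varphi$, the symbols $|\varphi|_*$ and $\langle z,\varphi\rangle$ refer to the vector $(\varphi(x_j))_{j\le k}$. Then
$$|\varphi|_*=\sup\Big\{\langle z,\varphi\rangle:\ \Big\|\sum z_jK_j\Big\|_2\le1\Big\}.\tag{5}$$

LEMMA 4. *For every $u$, $|K(\cdot-u)|_*^2\le C/\delta$.*

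PROOF. By (5) we must show that $\Phi=\sum z_jK_j$ satisfies $|\Phi|\le C\delta^{-1/2}$ when $\|\Phi\|_2\le1$. The function $\Phi$ is continuous. It is a polynomial of degree at most $2p$ on each cell between consecutive knots $x_j\pm1$, which we list with multiplicity.

Call a cell long if its length is at least $\delta/2$. By equivalence of norms on polynomials, the polynomial belonging to a long cell obeys the required bound on that cell and within $\delta/2$ of it.

Among any three consecutive knots, two carry the same sign and so differ by at least $\delta$. A short cell $[t,t']$ therefore has two long neighbours. Let $P$ be the polynomial of its left neighbour. On $[t,t']$ the difference $\Phi-P$ is a multiple of $(1-(u-x_j)^2)^p$, where $t=x_j\pm1$. Its modulus increases on the cell, and so is at most $|\Phi(t')|+|P(t')|\le C\delta^{-1/2}$. ∎

Put $\beta=p+1$ and write $\varphi(x)=\int\hat\varphi(\omega)e^{i\omega x}d\omega$. Besides the Sobolev norms $H^1$ and $H^\beta$ we use
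$$\|\varphi\|_A=\|\hat\varphi\|_1,\qquad\|\varphi\|_\delta=\|\Lambda\hat\varphi\|_2,\qquad\Lambda(\omega)=(1+|\omega|)^p\min(1+|\omega|,\delta^{-1}).$$
Each of the norms $\|\cdot\|_\infty$, $\|\cdot\|_A$, $\|\cdot\|_{H^1}$, $\|\cdot\|_\delta$, $\|\cdot\|_{H^\beta}$ is at most a constant times the next. The spaces $H^1$ and $H^\beta$ are algebras, and $\|\cdot\|_A$ is submultiplicative. Since $\Lambda(\omega_1+\dots+\omega_r)\le r^\beta\sum\Lambda(\omega_i)$, Young's inequality gives
$$\|\varphi_1\cdots\varphi_r\|_\delta\le r^\beta\sum_i\|\varphi_i\|_\delta\prod_{l\ne i}\|\varphi_l\|_A.\tag{6}$$

The transform $\hat K(z)$ is a constant multiple of $z^{-p-1/2}J_{p+1/2}(z)$, where $J_{p+1/2}$ is the Bessel function. It is even, and its zeros are real and simple. Moreover, $z^\beta\hat K(z)$ is a nonzero constant times $\cos(z-\beta\pi/2)+O(1/|z|)$ as $\operatorname{Re}z\to\infty$ in any horizontal strip (G. N. Watson, 1944, §§3.3, 7.21, 15.21, 15.25). In particular $|\hat K(\omega)|\le C(1+|\omega|)^{-\beta}$, whence
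$$\|K\|_{H^1}\le C,\qquad\|K\|_\delta^2\le C/\delta,\qquad\|K*F\|_{H^\beta}\le C\|F\|_2.\tag{7}$$
The same facts show that the set $\mathcal Z$ of zeros is uniformly separated and that
$$|\hat K(z)|\ge c(1+|z|)^{-\beta}\operatorname{dist}(z,\mathcal Z)\qquad(|\operatorname{Im}z|\le1).\tag{8}$$
Indeed, for large $|z|$ this follows from the asymptotic formula with Rouché's theorem and Cauchy's estimates. On a bounded set it follows from the simplicity of the zeros.

The next lemma measures the effect of these zeros on a localized function.

LEMMA 5. *If $\varphi$ is supported in an interval of length $2$, then $|\varphi|_*^2\le CM\|\varphi\|_\delta^2$.*

PROOF. We may assume that the support meets $[0,M]$. We first replace $\varphi$ by a smoother function with the same values at the points.

Let $\varrho$ be smooth and supported in $[-\frac12,\frac12]$, with integral one and vanishing moments of orders $1,\dots,p$. Put $\varphi_1=\varphi*\delta^{-1}\varrho(\cdot/\delta)$ and $e=\varphi-\varphi_1$. The multipliers producing $\varphi_1$ and $e$ are bounded by $C/(1+\delta|\omega|)$ and $C\min(1,|\delta\omega|^\beta)$, respectively. Since $p\ge1$, it follows that
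$$\|\varphi_1\|_{H^\beta}\le C\|\varphi\|_\delta,\qquad\|e\|_2+\delta\|e'\|_2\le C\delta^\beta\|\varphi\|_\delta.$$
Because the points are $\delta$ apart,
$$\sum_je^2(x_j)\le C(\delta^{-1}\|e\|_2^2+\delta\|e'\|_2^2)\le C\delta^{2\beta-1}\|\varphi\|_\delta^2.$$
Take a smooth $\varrho_0$ supported in $(-\frac12,\frac12)$ with $\varrho_0(0)=1$, and put
$$\varphi_2=\varphi_1+\sum_je(x_j)\varrho_0((\cdot-x_j)/\delta).$$
This function agrees with $\varphi$ at the points, is supported in an interval of length $4$, and satisfies $\|\varphi_2\|_{H^\beta}\le C\|\varphi\|_\delta$.

We next solve $K*F=\varphi_2$, avoiding the zeros by an exponential weight. Let $\varphi_3(x)=e^{x/M}\varphi_2(x)$ and define
$$\hat F_0(\omega)=\frac{\hat\varphi_3(\omega)}{2\pi\hat K(\omega+i/M)},\qquad F(x)=e^{-x/M}F_0(x).$$
By (8), for every integer $l$,
$$\int_l^{l+1}|\hat K(\omega+i/M)|^{-2}d\omega\le CM(1+|l|)^{2\beta}.$$
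Choose $x_0$ in the supporting interval of $\varphi_2$, and apply Sobolev's inequality to $e^{i\omega x_0}\hat\varphi_3(\omega)$ on each $[l,l+1]$. We obtain
$$\|F_0\|_2^2\le CM\sum_l(1+|l|)^{2\beta}\sup_{[l,l+1]}|\hat\varphi_3|^2
\le CM\big(\|\varphi_3\|_{H^\beta}^2+\|(\cdot-x_0)\varphi_3\|_{H^\beta}^2\big)\le CM\|\varphi\|_\delta^2.$$
Since $K*F=\varphi_2$, we have $\langle z,\varphi\rangle=\int_{-1}^{M+1}F\sum z_jK_j$. On this range $|F|\le C|F_0|$, and (5) gives the result. ∎

*Localization.* Let $b$ range over the integers in $[-1,M+1]$. Choose translates $\chi_b$ of one smooth function, supported in $[b-1,b+1]$, with $\sum\chi_b=1$ on $I$. Choose translates $\tilde\chi_b$ of another, equal to one on $[b-2,b+2]$ and supported in $[b-3,b+3]$. For large $n$ the intervals $I_b=[b-4,b+4]$ lie in $J$.

On the support of $\tilde\chi_b$ we have $g_n=K*(g1_{I_b})\ge c$. By (7) and the chain rule, $\gamma_b=\tilde\chi_b/g_n$ is bounded in $H^\beta$. Hence
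$$\nu_b=\tilde\chi_b(\mu-m(b))=\gamma_b\,K*\big((m-m(b))g1_{I_b}\big)$$
has $H^\beta$ norm at most $Ca$.

Put $\varepsilon_i=Y_i-m(X_i)$ and $s_u=(m(u)-\mu)K(\cdot-u)$. Then $U$ is the vector of values of $U^e+U^m$, where
$$U^e=N^{-1/2}\sum\varepsilon_iK(\cdot-X_i),\qquad U^m=N^{-1/2}\sum s_{X_i}.$$
These two sums are centered and uncorrelated. The function
$$\chi_bs_u=\chi_b\,(m(u)-m(b)-\nu_b)\,K(\cdot-u)$$
vanishes unless $|u-b|\le2$. By (6), (7) and Lemma 5,
$$\|\chi_bs_u\|_{H^1}\le Ca,\qquad\|\chi_bs_u\|_\delta^2\le Ca^2/\delta,\qquad|s_u|_*^2\le Ca/\delta.\tag{9}$$
If $F$ is supported in $[-1,M+1]$ and $s_F=\int F(u)s_u\,du$, the same representation and (7) give
$$\|\chi_bs_F\|_{H^\beta}\le Ca\|F1_{I_b}\|_2.\tag{10}$$

*Verification of* (3). Here $\Gamma_J=\Gamma$. Since $N\delta=nh\ge1$, Lemma 4 and (9) give the last two inequalities of (3) with $\zeta=(1+Y_1^2)/(nh)$. Clearly $\operatorname{Cov}U^e\le C\Gamma$. By (10) and Lemma 5,
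$$|s_F|_*\le CM^{1/2}a\sum_b\|F1_{I_b}\|_2\le CMa\|F\|_2\le C\|F\|_2.$$
Take $F(u)=\langle z,s_u\rangle$. Then $\|F\|_2^2=\langle z,s_F\rangle\le C(z^t\Gamma z)^{1/2}\|F\|_2$, so that
$$\operatorname{Var}\langle z,U^m\rangle=\int F^2g\le Cz^t\Gamma z.$$
Thus $G\le C\Gamma$.

*The denominator.* The function $\eta_b=\tilde\chi_b\eta$ is the centered version of $N^{-1}\sum_i\gamma_bK(\cdot-X_i)$. Each term vanishes unless $X_i\in I_b$, an event of probability $O(a)$. Computing variances in the Hilbert norms $\|\cdot\|_{H^1}$ and $\|\cdot\|_\delta$, and using (9) for $U^m$, we find
$$\begin{aligned}E\|\eta_b\|_A^2&\le C/N,&E\|\eta_b\|_\delta^2&\le C/(N\delta),\\E\|\chi_bU^m\|_A^2&\le Ca^2,&E\|\chi_bU^m\|_\delta^2&\le Ca^2/\delta.\end{aligned}\tag{11}$$

Let $\Omega$ be the event that, for every $b$, $\|\eta_b\|_A\le\frac12$ and $I_b$ contains at most $C_1N$ of the $X_i$. For large $C_1$, Chebyshev's inequality gives $P(\Omega^c)\le CM/N$. On $\Omega$ put $\rho_b=\sum_{r\ge1}(-\eta_b)^r$. By (6),
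$$\|\rho_b\|_A\le2\|\eta_b\|_A,\qquad\|\rho_b\|_\delta\le C\|\eta_b\|_\delta.$$
The function $\rho=-\eta/(1+\eta)$ equals $\rho_b$ on $[b-2,b+2]$, and $V-U$ is the vector of values of $\rho U^e+\rho U^m$.

Given $\mathbf X$, the $\varepsilon_i$ are independent and centered. Assign each $X_i\in[-1,M+1]$ to a $b$ with $|X_i-b|\le1$. On $\Omega$, Lemma 5 and (6) give
$$E[|\rho U^e|_*^2\mid\mathbf X]=\frac1N\sum_i\sigma^2(X_i)|\rho K(\cdot-X_i)|_*^2\le CM\sum_b\big(\|\eta_b\|_\delta^2+\delta^{-1}\|\eta_b\|_A^2\big).$$
By (11) the right side has mean at most $CM^2/(N\delta)$. Likewise, on $\Omega$,
$$|\rho U^m|_*\le CM^{1/2}\sum_b\big(\|\eta_b\|_\delta\|\chi_bU^m\|_A+\|\eta_b\|_A\|\chi_bU^m\|_\delta\big),$$
and the right side has mean at most $CM^{3/2}a(N\delta)^{-1/2}$. Together these bounds yield
$$R\le C(na^2h)^{-1/2}.\tag{12}$$
Theorem 2 now follows from Lemma 3. ∎

**5. Proof of Theorem 3.** We return to the original units. Clearly (a) implies (b).

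Assume (c). Since $q\ge3$, we have $1/a=o(n^{1/q})=o(n^{1-2/q})$. Hence $1/h=O(n^{1-2/q})$, with $o$ in place of $O$ when $q=4$. It follows that $na^2h\ge c(na^q)^{2/q}\to\infty$. The other term in Theorem 2 is $O(n(nh)^{-q/2})$. For $q<4$ it is $o(n(nh)^{-q/2})$ by dominated convergence, because $\psi(t)/t^{q/2}$ is bounded and tends to zero with $t$. This proves (a).

For necessity, note that affine maps cannot increase the distance to the family of normal laws. We may therefore pass to a subgrid. Below, its spacing $h$ will always satisfy
$$\delta=h/a\to0,\qquad na^2h\to\infty.$$
Then (12) shows that $|V-U|_*\to0$ in probability. We first find linear combinations of the $K_j$ which live on the scale $h$.

LEMMA 6. *If $\delta\to0$, every fixed subinterval of $I$ contains the disjoint supports of $r\asymp1/h$ functions $\Phi_l=\delta^{1/2}\sum_jz_{lj}K_j$ with these properties.*

*The functions are uniformly bounded, their supports have measure $O(h)$ and diameter $O(a)$, and $\int\Phi_l^3\ge ch$. Each vector $z_l$ involves only points in an interval of length $O(a)$. In the units of Section 4, $|\langle z_l,\varphi\rangle|\le C\|\varphi\|_{H^\beta}$.*

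PROOF. Use $h$ as the unit of length, so that the points are integers. Put $A=1/\delta$, $\tau=(-1)^{p+1}$ and $Q_\pm(t)=t_+^p(1\pm t/(2A))^p$. Then
$$c_p^{-1}(A/2)^pK_j(u)=Q_-(u-j+A)+\tau Q_+(u-j-A).$$

Choose a smooth $\Psi$ supported in $(0,1)$ with $\int(\Psi^{(p)})^3\ne0$. To obtain one, take a bump of height one and small width $\epsilon$, cancel its moments of order less than $p$ by a correction of size $O(\epsilon)$, and integrate $p$ times.

Let $\nabla$ be the backward difference and $\ell$ a large integer. Put $e_i=\Psi(i/\ell)$ and $\alpha=\nabla^{2p+1}e$. The sequence $\alpha$ annihilates polynomials of degree at most $2p$. So the sums $\sum_i\alpha_iQ_\pm(t-i)$ vanish outside $[0,\ell+2p+1]$. As $A\to\infty$ they converge uniformly to
$$F(t)=\sum_i\alpha_i(t-i)_+^p=p!\sum_i(\nabla^pe)_iB_p(t-i)=p!\,\ell^{-p}\{\Psi^{(p)}(t/\ell)+O(1/\ell)\}.$$
Here $B_p$ is the cardinal B-spline of degree $p$, whose integer translates are nonnegative and sum to one.

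With $j'=j+\lfloor2A\rfloor$, put
$$\Phi=c_p^{-1}(A/2)^p\sum_i\alpha_i(K_{j+i}+\tau K_{j'+i}).$$
Its support lies within a bounded distance of the three points $j-A$, $j+A$, $j+3A$. Up to $o(1)$, the three pieces are translates of $F$, $\tau\{F+F(\cdot+\vartheta)\}$ and $F$, where $\vartheta$ is the fractional part of $2A$. Therefore
$$\int\Phi^3=(p!\,\ell^{-p})^3\ell\,\Big\{(2+8\tau)\int(\Psi^{(p)})^3+O(1/\ell)\Big\}+o(1).$$
Since $2+8\tau\ne0$, this is bounded away from zero for a large fixed $\ell$. Change the sign of $\Phi$ if necessary.

Now let $j$ run, in sufficiently large fixed steps, through blocks of length $A$ which recur with period $6A$. The resulting supports are disjoint, and their number has the required order.

Finally, $z_l$ is a constant times $\delta^{-p-1/2}$ times a signed sum of two shifts of $\alpha$. Taylor's formula gives $|\sum_i\alpha_i\varphi(t+i\delta)|\le C\delta^{p+1/2}\|\varphi^{(p+1)}\|_2$, which proves the last assertion. ∎

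The vectors $z_l$ are orthogonal with respect to $\Gamma$, and $z_l^t\Gamma z_l=h^{-1}\int\Phi_l^2\asymp1$. Hence $\sum_l\langle z_l,y\rangle^2\le C|y|_*^2$ for every $y$. Put
$$W_l=\langle z_l,U^e\rangle=(nh)^{-1/2}\sum_i\varepsilon_i\Phi_l(X_i),\qquad H_l=\langle z_l,U^m\rangle.$$
It follows that
$$\sum_l(\langle z_l,V\rangle-W_l-H_l)^2\to0\quad\text{in probability.}\tag{13}$$

*The case $q=4$.* Let $f$ be as in the last sentence of the theorem. Such densities exist: take $X$ normal and $Y$ independent of $X$, bounded, with a continuous density and nonzero third cumulant.

Suppose $k\ne o(n^{1/2})$. Along a subsequence choose a subgrid with $h\asymp n^{-1/2}$. Both requirements on $h$ hold because $na^4\to\infty$. After replacing $Y$ by $-Y$ if necessary, apply Lemma 6 on a subinterval where $\kappa\ge c$. Then $r\asymp nh\asymp n^{1/2}$.

By (10) and Lemma 6, $|\langle z_l,s_F\rangle|\le Ca\|F\|_2$. The duality argument of Section 4 then gives $EH_l^2\le Ca^2$. By (9) the summands of $H_l$ are bounded by $C(a/(nh))^{1/2}\le Ca$, so $EH_l^4\le Ca^4$. Since $na^5=O(1)$, we have $ra^4\to0$, and so $\max_l|H_l|\to0$ in probability.

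Take three independent samples. For a statistic $S$ with values $S,S',S''$ on them, write $\tilde S=(S+S'-2S'')/\sqrt6$. If $S$ is normal, then $\tilde S$ is symmetric about zero. Put $v_l=\operatorname{Var}W_l\asymp1$ and
$$Q(y)=r^{-1/2}\sum_l(y_l^3-3v_ly_l).$$
Since $Q$ is odd,
$$P\{Q((\langle z_l,\tilde V\rangle)_l)<0\}\le\tfrac12+3\Delta_n^*.\tag{14}$$

Condition on the design points of all three samples. The $\tilde H_l$ are then fixed, and the $\tilde W_l$ are independent and centered. Let $\hat v_l$ and $\hat\kappa_l$ be their conditional second and third moments. We have $E(\hat v_l-v_l)^2\le C/r$.

By Bernstein's inequality and $r\asymp nh$, the sums
$$(nh)^{-1}\sum_i\sigma^2(X_i)\Phi_l^2(X_i),\qquad(nh)^{-1}\sum_i\kappa(X_i)\Phi_l^3(X_i)$$
differ from their means by $o_P(1)$, uniformly in $l$. The second mean is at least $c$, by Lemma 6 and the uniform continuity of $\kappa g$. As $1+1-8<0$, with probability tending to one we have $\hat v_l=v_l+o(1)$ and $\hat\kappa_l\le-cr^{-1/2}$ for all $l$. The conditional mean of $Q(\tilde W+\tilde H)$ is therefore
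$$r^{-1/2}\sum_l\{\hat\kappa_l+3\tilde H_l(\hat v_l-v_l)+\tilde H_l^3\}\le-c+O_P(a+r^{1/2}a^3)=-c+o_P(1).$$

The summands of $\tilde W_l$ are $O((nh)^{-1/2})$. So each conditional moment of $\tilde W_l$ differs from that of $\mathcal N(0,v_l)$ by $o_P(1)$, uniformly in $l$. The terms $y_l^3-3v_ly_l$, evaluated at $\tilde W+\tilde H$, thus have conditional variances $6v_l^3+o_P(1)$ and bounded conditional fourth moments. By Lyapunov's theorem, $Q(\tilde W+\tilde H)$ is conditionally asymptotically normal, with variance of order one and mean at most $-c+o_P(1)$.

Finally, the gradient of $Q$ has squared norm at most $Cr^{-1}\sum(1+y_l^4)$. So the perturbation in (13) changes $Q$ by $o_P(1)$. The left side of (14) therefore has lower limit greater than $\frac12$ along the subsequence, and $\Delta_n^*\not\to0$.

*The case $q<4$.* Suppose $k/n^{1-2/q}\to\infty$ along a subsequence. Let $h$ be the least multiple of $|I|/k$ which is at least $n^{2/q-1}(na^q)^{-1/q}$. Then
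$$n^{1-2/q}h\to0,\qquad h/a\to0,\qquad na^2h\ge(na^q)^{1/q}\to\infty.$$
Choose a further subsequence $n_s$, with spacings $h_s$, so sparse that $n_sh_s\ge1$ and $\sum_s(n_s^{1-2/q}h_s)^{q/2}<\infty$. Fixing disjoint subintervals of $I$ in advance, we can also arrange that Lemma 6 supplies one function $\Phi_s$ for each $n_s$, with supports $E_s$ that are disjoint.

Let $X$ be standard normal, and put $\pi_s=1/(2n_sh_s)$. Given $X\in E_s$, let $Y$ have the law
$$\pi_s\,\mathcal N(0,n_sh_s)+(1-\pi_s)\,\mathcal N\big(0,\tfrac1{2(1-\pi_s)}\big).$$
For all other values of $X$, let $Y$ be standard normal. Then $w=0$ and $v=g$, and $f(x,y)\ge cg(x)$ for $|y|\le1$. Moreover,
$$E|Y|^q\le C+C\sum_sh_s(n_sh_s)^{q/2-1}=C+C\sum_s(n_s^{1-2/q}h_s)^{q/2}<\infty.$$
Thus $f\in\mathcal F_q$, and $U^m=0$.

For $n=n_s$, (13) shows that a linear combination of the $V_j$ differs by $o_P(1)$ from $W=\sum_i\omega_i$, where $\omega_i=(nh)^{-1/2}Y_i\Phi_s(X_i)$. Direct calculation gives
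$$nE\omega_1^2\le C,\qquad nE\omega_1^6\le C,\qquad nE\omega_1^4\ge\frac3{2h}\int g\Phi_s^4\ge c.$$
By Rosenthal's inequality the sixth moments of $W$ are bounded. Its fourth cumulant is at least $c-O(1/n)$. Hence $W$ has a weak limit point with positive fourth cumulant. If $\Delta_n^*$ tended to zero, every such limit point would be normal. So (b) fails, and Theorem 3 is proved. ∎
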